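# Every Polytope Is the Feasible Set of a Bivariate Discrete Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bivariate discrete moment problem asks for the extreme values of an expectation over all distributions on a finite grid with given moments of total order at most $m$. We prove that it is as general as linear programming when the grid and $m$ may grow polynomially. Every linear program with a bounded feasible set is affinely isomorphic to such a problem, with an objective function whose divided differences of all positive orders are positive. For integer data the grid can be $\{0,\dots,n\}^2$. On these grids, the feasible bases of any linear program with integer data also appear as dual feasible bases. This happens both for higher order convex objectives and for the probability estimated by the bivariate Bonferroni inequalities. When arbitrary grids are allowed, the bivariate problem has a strongly polynomial algorithm, or a polynomial diameter bound, if and only if general linear programming has one.

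**Key words:** discrete moment problem, dual feasible basis, Bonferroni inequalities, Lagrange interpolation, universality.

## 1 Introduction

Finitely many moments seldom determine a distribution, but they restrict its probabilities and expectations. When the possible values form a known finite set, the best restrictions are optimum values of linear programs. Bounding formulas and fast algorithms depend on special properties of these programs, so it is basic to ask how special they are.

For one random variable the answer was given by Prékopa (1990). If $m$ moments are known and the objective function has positive divided differences of order $m+1$, then the dual feasible bases consist of pairs of neighboring points and, according to a parity rule, of endpoints. They depend only on subscripts. Hence the extremal distributions are common to all such objectives, and a step of the dual method is a combinatorial search. Related ideas solve the existence problem on the nonnegative integers (Infusino, Kuna, Lebowitz and Speer (2017)).

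Prékopa (1993) found several families of dual feasible bases for random vectors and derived bounds from them. He pointed out that, without a full description, the costly step of the dual method cannot be avoided. Further families are due to Mádi-Nagy and Prékopa (2004) and Mádi-Nagy (2009). We show that, already for two variables, a full description would have to include the feasible bases of all linear programs with integer data.

Let $Z=Z_1\times Z_2$, where $Z_j\subset\mathbb R$ has $n_j+1$ elements. The problem to be studied is

$$
\begin{aligned}
&\min(\max)\ \sum_{z\in Z} f(z)p(z)\\
&\text{subject to}\\
&\qquad \sum_{z\in Z} z_1^{\alpha_1}z_2^{\alpha_2}p(z)=\mu_{\alpha_1\alpha_2},\qquad \alpha_1+\alpha_2\le m,\\
&\qquad p(z)\ge0,\qquad z\in Z,
\end{aligned}\tag{1.1}
$$

where $\mu_{00}=1$. Binomial moments of total order at most $m$ give equivalent constraints. We call $f$ *convex of all orders* if all its divided differences of positive total order are positive.

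Let $\mathcal P_m$ be the space of functions on $Z$ given by polynomials of total degree at most $m$. Put $\sigma=1$ for minimization and $\sigma=-1$ for maximization. The dual polyhedron is

$$
D=\{P\in\mathcal P_m:\ \sigma(f-P)\ge0\text{ on }Z\}.\tag{1.2}
$$

A *basis* is a set $I\subset Z$ whose columns in (1.1) form a maximal linearly independent family. It is *dual feasible* if the unique $P\in\mathcal P_m$ that agrees with $f$ on $I$ belongs to $D$.

We compare these objects with an arbitrary polyhedron

$$
\Pi=\{x\in\mathbb R^N:\ Ax=b,\ x\ge0\},\tag{1.3}
$$

where $A$ has $r\ge1$ rows. There are two main results.

- If $\Pi$ is bounded, it is affinely isomorphic to the whole feasible set of a problem (1.1). Every linear function on it is the expectation of a function that is convex of all orders (Theorem 4.1).
- If $\Pi$ is nonempty and has integer data, it is affinely isomorphic to a face of some $D$, and its feasible bases become dual feasible bases. The objective can be $P(\xi_1\ge1,\xi_2\ge1)$, or it can be chosen convex of all orders (Theorem 5.1).

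In both theorems $m$ grows polynomially with the size of (1.3). Some growth is necessary, since $\dim\mathcal P_m\le\binom{m+2}{2}$. The results do not rule out formulas for a fixed small $m$.

The closest earlier result, and the model for Theorem 4.1, is the theorem of De Loera and Onn (2006) that every rational polytope is a three-way transportation polytope. Hardness of moment bounds is known when the number of variables or events grows (Bertsimas and Popescu (2005); Kaski, Mannila and Mohapatra (2026)). The existence problem on $\mathbb Z^d$ is undecidable for sufficiently large dimension and order [16]. Here there are only two variables, and the grid is finite.

The proofs start from the fact that two solutions of (1.1) differ by a weighted polynomial. Evaluated at the intersections of suitable lines, this polynomial becomes a symmetric matrix with a few vanishing moments in each row (Section 2). The points form a limiting case of the natural lattices of Chung and Yao (1977). In Section 3 we encode linear equations in such matrices, beginning with a flow encoding of the kind used by Itai (1978). The main difficulty is that no column of (1.1) may be deleted: the moments themselves must exclude the unwanted points. Sections 4 and 5 contain the two theorems and Section 6 their consequences.

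## 2 Divided Differences and Balanced Matrices

For a finite set $X\subset\mathbb R$ let $\omega_X(z)=\prod_{x\in X}(z-x)$. The divided difference of $z^e$ on $X$ is

$$
\sum_{x\in X}\frac{x^e}{\omega_X'(x)}=
\begin{cases}0,& 0\le e<|X|-1,\\ 1,& e=|X|-1.\end{cases}\tag{2.1}
$$

The numbers $\omega'_X(x)$ alternate in sign along $X$, the last one being positive.

A vector $v\in\mathbb R^X$ is called *$k$-balanced* if $\sum_x x^ev_x=0$ for $0\le e<k$. By (2.1) and a dimension count, these are exactly the vectors

$$
v_x=F(x)/\omega_X'(x),\qquad \deg F<|X|-k.\tag{2.2}
$$

In particular, a $k$-balanced vector with at most $k$ nonzero entries is zero. One supported on a set $C$ of $k+1$ points is a multiple of $1/\omega_C'$ there. A matrix indexed by $X\times X'$ is *$k$-balanced* if all its rows and columns are. This property is preserved by increasing affine changes of the labels in $X$ or in $X'$.

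**Lemma 2.1** *Let $H$ be a proper subset of $X$ with $k-1$ elements. The map $v\mapsto\hat v=(\omega_H(x)v_x)_{x\in X\setminus H}$ is an isomorphism from the $k$-balanced vectors onto the vectors with sum zero, and*

$$
v_h=-\frac1{\omega_H'(h)}\sum_{x\in X\setminus H}\frac{\hat v_x}{x-h},\qquad h\in H.\tag{2.3}
$$

*If $H$ is also a proper subset of $X'$, then a matrix $Y$ on $(X\setminus H)\times(X'\setminus H)$ has a $k$-balanced extension to $X\times X'$ if and only if $\hat Y_{xx'}=\omega_H(x)\omega_H(x')Y_{xx'}$ has zero row and column sums. The extension is unique.*

**Proof.** The polynomials $\omega_H(z)$ and $\omega_H(z)/(z-h)$, $h\in H$, form a basis of the polynomials of degree less than $k$. Orthogonality to the first means that $\hat v$ has sum zero, and orthogonality to the others is (2.3). The assertion on matrices follows by taking the tensor product of two such isomorphisms. □

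Let $\mathcal K_m$ be the orthogonal complement of $\mathcal P_m$ in $\mathbb R^Z$. Two arrays have the same moments of total order at most $m$ exactly when their difference is in $\mathcal K_m$. Put

$$
w(z)=\frac1{\omega_{Z_1}'(z_1)\,\omega_{Z_2}'(z_2)}.
$$

**Lemma 2.2** *Let $0\le d\le\min(n_1,n_2)$ and $m=n_1+n_2-d-1$. Then $\mathcal K_m$ consists of the arrays $wQ$, where $Q$ is a polynomial of total degree at most $d$.*

**Proof.** Every array is $wQ$ for a unique $Q$ of degree at most $n_j$ in $z_j$. Suppose that $\deg Q\le d$ and $|\alpha|\le m$. Each monomial of $z^\alpha Q$ has total degree less than $n_1+n_2$, so its degree in some $z_j$ is less than $n_j$. By (2.1), $\sum z^\alpha wQ=0$.

If $\deg Q>d$, take a monomial $z^\beta$ of $Q$ of maximal total degree, and put $\alpha=(n_1,n_2)-\beta$. Then $|\alpha|\le m$. Every other monomial of $Q$ has a smaller exponent in some variable. By (2.1), $\sum z^\alpha wQ$ is the coefficient of $z^\beta$, which is not zero. □

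For a point $z^*$ that exceeds the grid in both coordinates define

$$
f_{z^*}(z)=\frac1{(z_1^*-z_1)(z_2^*-z_2)}.
$$

Its divided difference on $X_1\times X_2\subset Z$ is $1/(\omega_{X_1}(z_1^*)\omega_{X_2}(z_2^*))>0$. Thus any function becomes convex of all orders when a large multiple of $f_{z^*}$ is added. To find a sufficient multiple one need only examine the polynomially many divided differences on consecutive points, because the others are convex combinations of these. For $Q$ as in Lemma 2.2, Lagrange's formula gives

$$
\sum_{z\in Z}f_{z^*}(z)w(z)Q(z)=\frac{Q(z^*)}{\omega_{Z_1}(z_1^*)\,\omega_{Z_2}(z_2^*)}.\tag{2.4}
$$

**Lemma 2.3** *Let $\Theta$ be a set of $M+1$ nonnegative numbers, $2\le k\le M$ and $d=M-k$. There are a number $\eta\ge0$ and a grid $Z$ with $M\le n_j=O(M^2)$ that contains the points*

$$
\varphi(a,t)=(a+t+\eta at,\ 2at),\qquad a,t\in\Theta,
$$

*and for which all numbers $\gamma_{at}=\omega_\Theta'(a)\omega_\Theta'(t)w(\varphi(a,t))$ are positive. With $m=n_1+n_2-d-1$ we have:*

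(a) *The formula $W_{at}=q(\varphi(a,t))/\gamma_{at}$ defines an isomorphism $q\mapsto W$ from $\mathcal K_m$ onto the symmetric $k$-balanced matrices on $\Theta\times\Theta$.*

(b) *A function $R$ on $Z$ that vanishes outside $\varphi(\Theta\times\Theta)$ belongs to $\mathcal P_m$ if and only if the matrix $G_{at}=(1+\delta_{at})\gamma_{at}R(\varphi(a,t))$, where $\delta_{at}$ is Kronecker's symbol, can be written with polynomials $g_a$ as*

$$
G_{at}=g_a(t)+g_t(a),\qquad \deg g_a<k.\tag{2.5}
$$

(c) *If $\Theta=\{0,\dots,M\}$, we may take $\eta=0$ and $Z_1=Z_2=\{0,\dots,2M^2\}$.*

**Proof.** The point $\varphi(a,t)$ determines $a+t$ and $at$, hence the unordered pair $\{a,t\}$. In case (c), both $\omega_\Theta'(a)\omega_\Theta'(t)$ and $w(a+t,2at)$ have the sign $(-1)^{a+t}$, so $\gamma_{at}>0$.

In general, choose a nonnegative integer $\eta$ for which different unordered pairs give different first coordinates. Any two pairs exclude at most one value. Let $Z_2$ be the set of second coordinates, and let $Z_1$ initially be the set of first coordinates. Each has at least $M+1$ elements. Go through the first coordinates in decreasing order. Whenever the corresponding $\gamma_{at}$ is negative, insert a new element of $Z_1$ immediately above the current one. This corrects the sign and does not change those already treated.

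The map $Q\mapsto Q\circ\varphi$ takes polynomials of total degree at most $d$ to symmetric polynomials of degree at most $d$ in each variable. It is injective, and both spaces have dimension $\binom{d+2}{2}$. For $q=wQ$ we have

$$
W_{at}=\frac{Q(\varphi(a,t))}{\omega_\Theta'(a)\,\omega_\Theta'(t)}.\tag{2.6}
$$

Hence (a) follows from (2.2) and Lemma 2.2.

In (b) we have $\sum_zR(z)q(z)=\frac12\sum_{a,t}G_{at}W_{at}$. So $R\in\mathcal P_m$ exactly when $G$ is orthogonal to all symmetric $k$-balanced matrices. Among symmetric matrices, these are defined by the equations $\sum_{a,t}(g_a(t)+g_t(a))W_{at}=0$ with $\deg g_a<k$. This proves (b). □

## 3 Linear Equations as Balanced Matrices

Put

$$
L=\{(x_0,x)\in\mathbb R^{N+1}:\ Ax=bx_0\}.
$$

Each construction of this section has two versions. In the *general version* the data are real and the sets constructed have $O(rN)$ elements. In the *integer version* the data are integers, and all labels are integers whose absolute values are polynomially bounded in the binary length of $A,b$.

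**Lemma 3.1** *There are finite sets $X,X'\subset\mathbb R$, a set $E\subset X\times X'$ and an isomorphism from $L$ onto the space of $3$-balanced matrices supported on $E$. There are distinct cells $e_0,\dots,e_N\in E$ such that the entry in $e_j$ is a fixed nonzero multiple of $x_j$.*

**Proof.** A *lever* is an unknown $\zeta$ together with a constant $\theta\in(0,1)$. It has three *ports*, with values $\theta\zeta$, $-\zeta$ and $(1-\theta)\zeta$. We shall partition the ports into groups and require each group to have sum zero.

Start with one lever for each $x_j$, with $\theta=1/2$. A port of value $u$ that is not yet grouped can be paired with a port of a new lever in two ways.

- Pairing it with the middle port leaves new ports of values $\theta u$ and $(1-\theta)u$.
- Pairing it with an outer port, when $\theta=1/2$, leaves new ports of values $2u$ and $-u$.

Thus we can negate a value, double it, multiply it by any $\theta\in(0,1)$, and duplicate it (by doubling and then splitting). Each new unknown is a fixed multiple of some $x_j$.

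In the general version, scale the equations of $L$ so that their coefficients lie in $(-1,1)$, and produce one port for each nonzero term. In the integer version use only $\theta=1/2$, and produce a port of value $\pm2^ix_j$ for each nonzero binary digit of each coefficient. The ports belonging to one equation form a group. All remaining ports form a last group. Its equation follows from the others, since the sum of all ports is identically zero. The solution space of the resulting system is therefore isomorphic to $L$.

Let $H=\{-1,0\}$. The set $X$ consists of $H$ and consecutive positive integers, one for each lever and one for each group. The set $X'$ consists of $H$ and distinct positive labels, one for each port. The labels $\beta_1,\beta_2,\beta_3$ of the ports of a lever are to satisfy

$$
1/\beta_2=\theta/\beta_1+(1-\theta)/\beta_3.\tag{3.1}
$$

For the $i$th lever take the reciprocals of $2i+1,\ 2i+\theta,\ 2i$ in the general version. Take $2(6i+1),\ 3(6i+1),\ 6(6i+1)$ in the integer version.

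In the column of each port, let $E$ contain the cells in the row of its lever and in the row of its group. Let it also contain every cell in a row or column of $H$, except where the row of a lever meets column $0$.

By Lemma 2.1, the $3$-balanced matrices supported on $E$ correspond to the matrices $\hat Y$, supported on the cells of the first kind, that have zero row and column sums and satisfy $\sum_\beta\hat Y_{\alpha\beta}/\beta=0$ in each lever row $\alpha$. By (3.1), the two conditions on a lever row say that it is $(\theta\zeta,-\zeta,(1-\theta)\zeta)$ for some $\zeta$. The column sums copy these values, negated, into the rows of the groups. The sums of those rows give the group equations. For $e_j$ take the middle cell of the lever of $x_j$. □

In Lemma 3.1 the support is prescribed. The next lemma, which is the central step, makes nonnegativity enforce it.

**Lemma 3.2** *There are a finite set $\Theta\subset[0,\infty)$ containing $4$ and a symmetric set $S\subset\Theta\times\Theta$ with the following properties. In the integer version, $\Theta=\{0,\dots,M\}$.*

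(a) *The space of symmetric $5$-balanced matrices supported on $S$ is isomorphic to $L$. For each $j$, one entry is a fixed positive multiple of $x_j$ and another is a fixed negative multiple of $x_j$. These entries belong to distinct unordered pairs in $S$. Row $4$ is zero.*

(b) *A symmetric $5$-balanced matrix that is nonnegative outside $S$ is zero outside $S$.*

**Proof.** Take $X,X',E$ from Lemma 3.1. After affine changes we may assume that $X$ lies below $X'$, that all labels are at least $8$, and that any two differ by at least $4$. Give each cell $e\in E$ a new label $a_e$, keeping the last two properties.

Now let $H=\{0,1,2,3\}$. Let $\Theta$ consist of $H$, the number $4$, the labels $a_e$, and the triples $v-1,v,v+1$ for $v\in X\cup X'$. In the integer version add all missing integers below the largest element. The added integers and $4$ are called *idle*. For $e=(v,v')$ let $C_e$ be the union of the triples of $v$ and $v'$. The set $S$ consists of the following pairs and their transposes:

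- $(a_e,t)$ with $t\in C_e$;
- $(h,t)$ with $h\in H$ and $t$ different from every $a_e$.

*Proof of (a).* Let $W$ be symmetric, $5$-balanced and supported on $S$. An idle row has at most four nonzero entries, so it is zero. Row $a_e$, where $e=(v,v')$, is supported on the six points of $C_e$. Hence there is a unique number $Y_e$ such that

$$
\omega_H(a_e)W_{a_et}=\frac{\pi(v'-v)\,Y_e}{\omega_{C_e}'(t)}\quad(t\in C_e),\qquad \pi(y)=y(y^2-1)(y^2-4).\tag{3.2}
$$

Conversely, let the $Y_e$ be arbitrary. Define $W$ on $(\Theta\setminus H)^2$ by (3.2) and symmetry, with zeros elsewhere. By Lemma 2.1 it has a $5$-balanced extension exactly when

$$
\sum_{e:\ t\in C_e}\omega_H(a_e)W_{a_et}=0\tag{3.3}
$$

for all $t$ in the triples. Indeed, the condition for row $a_e$ holds automatically, since that row is already $5$-balanced. By uniqueness, the extension is symmetric and has $W_{a_eh}=0$ for $h\in H$. So it is supported on $S$.

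Fix $v\in X\cup X'$. For a cell $e$ in the row or column $v$, let $u$ be its other label and put $y=v-u$. For $t=v-1,\ v,\ v+1$, the quotient $\pi(y)/\omega_{C_e}'(t)$ equals, respectively,

$$
\tfrac12(y+1)(y+2),\qquad -(y-2)(y+2),\qquad \tfrac12(y-1)(y-2).
$$

These three quadratics are linearly independent. Moreover $\pi$ is odd, and the sign of $y$ depends only on whether $v\in X$ or $v\in X'$. Thus the three equations (3.3) at $v$ say exactly that the row or column $v$ of $Y$ is $3$-balanced. Lemma 3.1 now gives the isomorphism. The two required entries for $x_j$ are taken in row $a_{e_j}$, where the signs in (3.2) alternate.

*Proof of (b).* For $e=(v,v')$ put

$$
\psi_e(z)=\frac{((z-v)^2-1)((z-v')^2-1)}{(v'-v)^2-1}-1.
$$

This quartic equals $-2$ at $v,v'$ and $-1$ at $v\pm1,v'\pm1$. It is positive whenever $z$ has distance at least $3$ from both $v$ and $v'$. In fact, if $\Delta$ is the larger distance, the numerator is at least $8(\Delta^2-1)$, while the denominator is at most $4\Delta^2-1$. So $\psi_e$ is positive on $H$, at all labels $a_{e'}$, and on all triples outside $C_e$.

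Let $\lambda_v=2$ and $\lambda_{v\pm1}=1$ for $v\in X\cup X'$. For idle $t$ choose $\lambda_t>0$ so large that $\lambda_t+\psi_e(t)>0$ for all $e$. Define

$$
g_h=0\ \ (h\in H),\qquad g_{a_e}=\omega_H(a_e)\psi_e,\qquad g_t=\lambda_t\omega_H\ \ \text{for all other }t,
$$

and put $G_{at}=g_a(t)+g_t(a)$. Let $h,h'\in H$, and let $t,t'$ be idle or belong to triples. Then

$$
\begin{gathered}
G_{hh'}=G_{ht}=0,\qquad G_{a_eh}>0,\qquad G_{a_ea_{e'}}>0,\qquad G_{tt'}>0,\\
G_{a_et}=\omega_H(a_e)(\psi_e(t)+\lambda_t),
\end{gathered}
$$

because $\omega_H>0$ on $\Theta\setminus H$. The last expression is zero for $t\in C_e$ and positive otherwise. Hence $G$ vanishes on $S$ and is positive outside $S$.

All $g_a$ have degree at most $4$, so $\sum G_{at}W_{at}=0$ for every symmetric $5$-balanced $W$. This proves (b). □

## 4 Distributions with Given Moments of Total Order $m$

A computation is *strongly polynomial* if the number of arithmetic operations and comparisons is polynomial in the number of input entries and, for rational input, all intermediate numbers have polynomial length.

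**Theorem 4.1** *Suppose that the set $\Pi$ in (1.3) is contained in $[0,\beta]^N$ for a given $\beta$, and let $c\in\mathbb R^N$. Then there are a problem (1.1), distinct points $u_1,\dots,u_N\in Z$ and positive numbers $\tau_1,\dots,\tau_N$ with the following properties.*

(a) *The equations $x_j=\tau_jp(u_j)$, $j=1,\dots,N$, define a bijection from the feasible set of (1.1) onto $\Pi$.*

(b) *The function $f$ is convex of all orders, and $\sum_zf(z)p(z)=c^Tx$ for corresponding $p$ and $x$.*

(c) *We have $n_1,n_2,m=O(r^2N^2)$, and the construction is strongly polynomial.*

(d) *If $A,b,c,\beta$ are integral, then instead of (c) we can require that $Z=\{0,\dots,n\}^2$, with $n$, $m$ and the time of construction polynomial in the binary length of the data.*

**Proof of (a).** Take $\Theta$ and $S$ from Lemma 3.2 and apply Lemma 2.3 with $k=5$. Let

$$
Z^0=\{\varphi(a,t):\ (a,t)\in\Theta^2\setminus S\}.
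$$

We obtain an isomorphism $(x_0,x)\mapsto q^{x_0,x}$ from $L$ onto the space of elements of $\mathcal K_m$ that vanish on $Z^0$. Every element of $\mathcal K_m$ that is nonnegative on $Z^0$ is in this space. There are also distinct points $u_0',u_0,u_1,\dots,u_N$ outside $Z^0$, and positive constants $\kappa_0',\kappa_0,\dots,\kappa_N$, such that

$$
q^{x_0,x}(u_j)=\kappa_jx_j\quad(0\le j\le N),\qquad q^{x_0,x}(u_0')=-\kappa_0'x_0.\tag{4.1}
$$

Choose $K$ with $|q^{1,x}(z)|\le K$ for all $x\in\Pi$ and $z\in Z$, and define

$$
p^0(z)=\begin{cases}
0,& z\in Z^0\cup\{u_1,\dots,u_N\},\\
-\kappa_0,& z=u_0,\\
\kappa_0',& z=u_0',\\
K,&\text{otherwise.}
\end{cases}
$$

Increase $K$, if necessary, so that $T=\sum_zp^0(z)>0$. Let the $\mu_{\alpha_1\alpha_2}$ be the moments of the signed array $p^0/T$.

The solutions of the moment equations are the arrays $p=(p^0+q)/T$ with $q\in\mathcal K_m$. Suppose that $p\ge0$. Nonnegativity on $Z^0$ gives $q=q^{x_0,x}$ with $(x_0,x)\in L$. Nonnegativity at $u_0$ and $u_0'$ gives $x_0=1$, and at $u_1,\dots,u_N$ it gives $x\ge0$. Thus $x\in\Pi$. Conversely, each $x\in\Pi$ gives a nonnegative $p$, by the choice of $K$. This proves (a) with $\tau_j=T/\kappa_j$.

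**Proof of (b).** Let $f_1(u_j)=c_j\tau_j$ for $1\le j\le N$, and let $f_1=0$ elsewhere. Its expectation is $c^Tx$.

Write $q^{1,x}=wQ$. Row $4$ of the associated matrix is zero. By (2.6), the polynomial $t\mapsto Q(\varphi(4,t))$, of degree at most $M-5$, has $M+1$ roots, so it vanishes identically. Choose $t^*$ so large that $z^*=\varphi(4,t^*)$ exceeds the grid in both coordinates. By (2.4), the expectation of $f_{z^*}$ has the same value $\bar f=\sum f_{z^*}p^0/T$ for all feasible $p$. Hence

$$
f=f_1+\Lambda(f_{z^*}-\bar f)
$$

has the required properties when $\Lambda$ is large.

**Proof of (c) and (d).** In the general version $M=O(rN)$, which gives the bounds in (c). In the integer version use Lemma 2.3(c).

The construction has a bounded number of stages. Each consists of comparisons, of explicit rational expressions of polynomial size and degree, or of solving linear systems of polynomial size. The last task is strongly polynomial (Edmonds (1967)). To find $K$, extend $(x_0,x)\mapsto q^{x_0,x}$ linearly to $\mathbb R^{N+1}$, and multiply the sum of the absolute values of its coefficients by $\max(1,\beta)$. The choice of $\Lambda$ was discussed before (2.4). □

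**Remark.** In the construction $m>\max(n_1,n_2)$, but the grid may afterwards be made as large as we wish. Add any number of larger elements to $Z_1$ and $Z_2$. For the original sets $Z_j$, the moments prescribe $E[\omega_{Z_j}(\xi_j)]=0$, so the new points have probability zero. Thus (a) remains true, and so does (b) if $z^*$ is chosen beyond the new grid.

## 5 Dual Feasible Bases and Bivariate Bonferroni Inequalities

Let $Z=\{0,\dots,n\}^2$, and let $\xi_1,\xi_2$ count the events that occur in two sequences of $n$ events. The probability that at least one event occurs in each sequence is the expectation of

$$
f(z)=\begin{cases}1,& z_1\ge1\text{ and }z_2\ge1,\\ 0,&\text{otherwise.}\end{cases}\tag{5.1}
$$

For this $f$ the elements of $D$, expanded in products of binomial coefficients, are the linear Bonferroni-type inequalities of total order $m$. The vertices of $D$ are the *extreme* inequalities.

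**Theorem 5.1** *Suppose that $A,b$ are integral and $\Pi\ne\emptyset$, and fix $\sigma\in\{1,-1\}$. In time polynomial in the binary length of $A,b$ one can construct a grid $Z=\{0,\dots,n\}^2$, an order $m$ with $n<m<2n$, a set $I_0\subset Z$ and distinct points $u_1,\dots,u_N\in Z\setminus I_0$ with the following properties, where $f$ is given by (5.1).*

(a) *The elements of $D$ that agree with $f$ on $I_0$ form a face of $D$ affinely isomorphic to $\Pi$. On this face $\sigma(f-P)(u_j)$ is a fixed positive multiple of $x_j$.*

(b) *For $J\subset\{1,\dots,N\}$, the set $I_0\cup\{u_j:j\notin J\}$ is a dual feasible basis of (1.1) if and only if the columns of $A$ with subscripts in $J$ form a feasible basis of (1.3).*

(c) *Assertions (a) and (b) also hold, with the same $Z,m,I_0,u_j$, for a function $f$ that is convex of all orders.*

**Proof.** *Step 1: a normal form.* We rewrite the equations of $L$ using only relations

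$$
\rho''=\rho+5\rho'\tag{5.2}
$$

among unknowns, not necessarily different, that include $x_0,\dots,x_N$. The relation $o=o+5o$ provides an unknown equal to zero. Then $\rho''=\rho+5o$ expresses equality, and $\rho''=o+5\rho'$ expresses division by $5$. Together with (5.2) this allows us to form sums.

In each equation of $L$, move the terms with negative coefficients to the other side. Build both sides by doubling and addition, and equate them. We obtain polynomially many relations whose solutions correspond one-to-one to the points of $L$. Every unknown is a linear form in $x_0,\dots,x_N$ with nonnegative coefficients.

*Step 2: a set of cells.* Number the relations by $1,2,\dots$, and likewise the unknowns. Let $B$ be twenty times their total number, $M=7B$ and $\Theta=\{0,\dots,M\}$. Let $H$ and $H'$ consist of the six and the seven largest elements of $\Theta$, respectively. Note that $\omega_H>0$ on $\Theta\setminus H$.

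The $i$th relation receives three *terminals* $10i,\ 10i+2,\ 10i+5$, which stand for its $\rho,\rho',\rho''$. The $i$th unknown receives two terminals $3B+10i$ and $3B+10i+5$. We join the two terminals of each unknown by a *link*. We also join each terminal of a relation to that terminal of the corresponding unknown which has the opposite parity.

Each link and each relation receives its own element of $\{5B+1,\dots,6B\}$, called a *connector*. The element $0$ is a further connector, whose only terminal is a terminal $t_0$ of the unknown $x_0$. Choose $a^*\in\{2,3\}$ with $(-1)^{M-7+a^*}=\sigma$. All elements of $\Theta$ other than the terminals, the connectors and $a^*$ are called *null*.

We attach polynomials of degree $6$ to the connectors.

- A link between $t$ and $t'$ gets the monic polynomial $h$ with roots $t\pm1,\ t'\pm1,\ (t+t'\pm1)/2$. By symmetry, $h(t)=h(t')<0$.
- The $i$th relation gets, with $y=z-10i$,
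$$
\begin{aligned}
h_1&=(y^2-1)((y-5)^2-1)(y-2)(y-3),\\
h_2&=((y-2)^2-1)((y-5)^2-1)\,y(y+1).
\end{aligned}
$$
Their values at the three terminals are $-144\,(1,0,1)$ and $-48\,(0,1,5)$.
- The connector $0$ gets
$$
h=((z-t_0)^2-1)(M-z)(M-1-z)(M-2-z)\ell(z),
$$
where $\ell(z)=z-1$ if $\sigma=1$ and $\ell(z)=M-3-z$ if $\sigma=-1$. Here $h(t_0)<0$, and $h(0)$ has the sign $-\sigma$.

The *holes* of a connector are the six roots of $h$, or the five common roots of $h_1,h_2$. All holes are null. In particular, the middle holes of a link from a relation to an unknown lie between $B$ and $3B$.

The attached polynomials form a basis of the polynomials of degree at most $6$ that vanish at the holes. They are nonnegative on $\Theta$, except at the terminals of their connector and, for the connector $0$, possibly at $0$.

Let $S$ now consist of the following pairs and their transposes:

- all pairs of null elements;
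- $(t,a)$ with $t$ a terminal and $a\in H$;
- $(a,t)$ with $a$ a connector and $t$ one of its holes or terminals;
- $(a^*,t)$ with $t\in H'$.

*Step 3: the matrices that vanish on $S$.* Let $G$ have the form (2.5) with $k=7$, and let it vanish on $S$. We may assume that $g_a=0$ for all null $a$. To see this, take seven null elements $a_i$, and let $F(a,t)$ be the polynomial of degree at most $6$ in each variable with $F(a_i,\cdot)=g_{a_i}$. Since $G_{a_ia_j}=0$, we have $F(a,t)+F(t,a)\equiv0$. Subtracting $F(a,\cdot)$ from each $g_a$ therefore leaves $G$ unchanged and makes $g_{a_i}=0$. For any other null $a$, the new $g_a$ has the seven roots $a_i$, so it is zero too.

The remaining conditions now say the following.

- We have $g_{a^*}=0$.
- For each terminal $t$ there is a number $\rho_t$ with $g_t=\rho_t\omega_H$.
- For each connector $a$, the polynomial $g_a$ is a combination of the attached polynomials, and $g_a(t)=-\rho_t\omega_H(a)$ at its terminals.

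For a link, the last condition is solvable exactly when $\rho_t=\rho_{t'}$. For a relation, it is solvable exactly when (5.2) holds, and then

$$
g_a=\omega_H(a)\left(\frac{\rho\,h_1}{144}+\frac{\rho'h_2}{48}\right).
$$

For the connector $0$ it is always solvable. Each solution is unique. Hence the matrices $G$ under consideration form a space isomorphic to $L$.

If $t_j$ is a terminal of $x_j$, then $G_{t_j1}=\omega_H(1)x_j$, because $1$ is null. Also, $G_{00}$ is a fixed positive multiple of $-\sigma x_0$.

Suppose that $x_0,\dots,x_N\ge0$. Then all $\rho_t\ge0$, and the attached polynomials occur with nonnegative coefficients. So $g_a(t)<0$ is possible only if $(a,t)\in S$ or $a=t=0$. It follows that $G\ge0$ except possibly at $(0,0)$.

*Step 4: proof of (a) and (b).* Apply Lemma 2.3(b) and (c) with $k=7$. Write $O=(0,0)=\varphi(0,0)$ and $u_j=\varphi(t_j,1)$, and let

$$
U=(Z\setminus\varphi(\Theta^2))\cup\varphi(S).
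$$

By Step 3, the elements of $\mathcal P_m$ that vanish on $U$ form a space $\{R^{x_0,x}\}$ isomorphic to $L$. After a positive rescaling,

$$
R^{x_0,x}(O)=-\sigma x_0,\qquad R^{x_0,x}(u_j)=\kappa_jx_j,\quad\kappa_j>0,\tag{5.3}
$$

and $R^{1,x}\ge0$ on $Z\setminus\{O\}$ for $x\in\Pi$.

Consider any function of the form

$$
f=P_0+1_{\{O\}}+\sigma R_1,\tag{5.4}
$$

where $P_0\in\mathcal P_m$, and $R_1\ge0$ vanishes on $U\cup\{O,u_1,\dots,u_N\}$. The function (5.1) has this form with $R_1=0$. Indeed, it equals

$$
1-1_{\{z_1=0\}}-1_{\{z_2=0\}}+1_{\{O\}},
$$

and functions of one coordinate are in $\mathcal P_m$ because $m>n$.

For $P\in\mathcal P_m$ we have

$$
\sigma(f-P)=\sigma(P_0-P)+\sigma1_{\{O\}}+R_1.
$$

This vanishes on $U\cup\{O\}$ exactly when $\sigma(P_0-P)=R^{1,x}$ with $Ax=b$. Its value at $u_j$ is then $\kappa_jx_j$, and it is nonnegative on $Z$ exactly when $x\ge0$.

Let $I_0$ be a maximal subset of $U\cup\{O\}$ with linearly independent columns. Since $Ax=b$ is solvable, agreement with $f$ on $I_0$ is equivalent to agreement on $U\cup\{O\}$. This proves (a).

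The set in (b) is a basis exactly when evaluation on it is a bijective map on $\mathcal P_m$. By (5.3), this means that $x\mapsto(x_j)_{j\notin J}$ is bijective on the kernel of $A$. Equivalently, the columns in $J$ form a basis of the column space of $A$. The interpolating polynomial then corresponds to the basic solution of $Ax=b$, and it lies in $D$ exactly when that solution is nonnegative. This proves (b).

*Step 5: proof of (c).* Choose $t^*>M$ so that $z^*=\varphi(a^*,t^*)$ exceeds the grid in both coordinates. Let $q=wQ\in\mathcal K_m$. The polynomial $t\mapsto Q(\varphi(a^*,t))$ has degree at most $M-7$. Express its value at $t^*$ by Lagrange's formula with the nodes $t=0,\dots,M-7$. The coefficient of the node $t$ has the sign $(-1)^{M-7-t}$, while $w(\varphi(a^*,t))$ has the sign $(-1)^{a^*+t}$. By (2.4) and the choice of $a^*$, there are positive numbers $\nu_t$, independent of $q$, such that

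$$
\sum_zf_{z^*}(z)q(z)=\sigma\sum_{t=0}^{M-7}\nu_t\,q(\varphi(a^*,t)).
$$

Hence $f_{z^*}-\sigma\sum_t\nu_t1_{\{\varphi(a^*,t)\}}\in\mathcal P_m$. None of the points in this sum lies in $U\cup\{O,u_1,\dots,u_N\}$. Thus $f=1_{\{O\}}+\Lambda f_{z^*}$ has the form (5.4) for every $\Lambda>0$, and it is convex of all orders for large $\Lambda$. □

## 6 Algorithmic Consequences and a Numerical Example

The first two assertions below concern arbitrary grids. They show that the ninth problem of Smale (1998) and the polynomial Hirsch conjecture for polytopes lose no generality when restricted to (1.1). In the last two assertions the grid is $\{0,\dots,n\}^2$, with $n$ given in unary.

**Corollary 6.1** *Let the order $m$ be part of the input.*

(a) *Linear programming has a strongly polynomial algorithm if and only if there is one that finds an optimal distribution in (1.1) whenever the problem is feasible and $f$ is convex of all orders.*

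(b) *The graph diameters of all polytopes are bounded by a polynomial in the number of facets if and only if those of the feasible sets of (1.1) are bounded by a polynomial in $|Z|$.*

(c) *Deciding whether given rational numbers are the moments of total order at most $m$ of a distribution on $\{0,\dots,n\}^2$ is P-complete under logarithmic space reductions.*

(d) *Counting the extreme Bonferroni-type inequalities for (5.1) that hold with equality on a given set of grid points is #P-hard. This is true for upper bounds and for lower bounds.*

**Proof.** In (a) and (b) one direction is immediate.

For the other direction of (a), duality reduces linear programming to finding a nonnegative solution of a system $Ax=b$, or showing that there is none. To do this, maximize $y_0$ subject to

$$
Ay=by_0,\qquad y_0+y_1+\dots+y_{N+1}=1,\qquad y_0,\dots,y_{N+1}\ge0,
$$

where $y=(y_1,\dots,y_N)$. The feasible set is nonempty and lies in the unit cube, so Theorem 4.1 applies. The original system is solvable exactly when the maximum is positive, and then $y/y_0$ solves it.

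For (b), the slack variables map a polytope with $N$ facets isomorphically onto a set (1.3) with $r\le N$. Theorem 4.1 represents this set with $n_1,n_2=O(N^4)$.

The problem in (c) is a linear feasibility problem, so it is in P. Linear feasibility is P-hard (Dobkin, Lipton and Reiss (1979)), and a bound of polynomial length on the variables may be added. We apply Theorem 4.1(d). The labels and the set $S$ are found by counting. The constants $\kappa_0,\kappa_0'$ are quotients of products of small integers. For $K$ we may take a power of $2$ with a sufficiently large polynomial exponent. The moments are then obtained by iterated sums and products, which can be computed in logarithmic space (Hesse, Allender and Barrington (2002)).

Finally, counting the vertices of a polytope given by rational inequalities is #P-hard (Linial (1986)). Hence (d) follows from Theorem 5.1(a). □

We close with a small instance of Lemma 2.2 and formula (2.4). Let $Z=\{0,1,2\}^2$ and $m=2$, and take the moments of the uniform distribution:

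$$
\mu_{00}=\mu_{10}=\mu_{01}=\mu_{11}=1,\qquad \mu_{20}=\mu_{02}=5/3.
$$

The solutions of the moment equations are

$$
p(z)=\tfrac19\bigl(1+\epsilon_{z_1}\epsilon_{z_2}Q(z)\bigr),\qquad Q=q_0+q_1(z_1-1)+q_2(z_2-1),
$$

where $(\epsilon_0,\epsilon_1,\epsilon_2)=(1,-2,1)$. Maximizing the expectation of $f_{z^*}$ amounts to maximizing $Q(z^*)$. Nonnegativity at $(0,0),(2,1),(1,2),(1,1)$ reads

$$
-q_0+q_1+q_2\le1,\qquad q_0+q_1\le\tfrac12,\qquad q_0+q_2\le\tfrac12,\qquad -q_0\le\tfrac14.
$$

Adding these with the weights $1,1,1,0$ gives $Q(3,3)\le2$, with equality only at $(q_0,q_1,q_2)=(0,\frac12,\frac12)$. The weights $2,4,0,1$ give $Q(7,3)\le\frac{17}4$, with equality only at $(-\frac14,\frac34,0)$. Both points are feasible. Thus $f_{(3,3)}$ and $f_{(7,3)}$ are convex of all orders but have different maximizing distributions, which cannot happen for one variable. By Theorem 4.1, in larger instances the unique maximizers for such functions range over all vertices of an arbitrary polytope.
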